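# The Sample Complexity of Finding a Currently Good Arm in Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a good arm when the arms switch between good and bad states whether or not they are sampled, and the states are seen only through noise. The learner samples one of $K$ arms per step and must name an arm that is good *at the stopping time*, with error probability at most $\delta$. Zhao and Ye formulated this problem in 2010. Its static case is the most biased coin problem, where order $1/\pi+\log(1/\delta)$ samples suffice if a fraction $\pi$ of the arms are good. To our knowledge, no sample complexity bounds were known for the restless case.

We reduce the problem to a one-arm stopping problem. The reduction is exact for $K=\infty$. For finite $K$ it is tight up to constant factors and one additive relaxation time. If a good arm turns bad with probability $p$ per step, we then show that the optimal search time has order $\pi^{-\theta}$, where $\theta>1$ solves $\|L\|_\theta=1/(1-p)$ and $L$ is the likelihood ratio of one observation. Below an explicit error level, the search is impossible. For Gaussian observations we give non-asymptotic bounds in all parameters. They show that the static $\log(1/\delta)$ cost of confidence becomes exponential in $1/\delta$ over an intermediate range, and quasi-polynomial beyond it.

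## 1 Introduction

In a pure exploration bandit problem, a learner samples arms in order to answer a question about them, and pays only for the number of samples. A basic question is to find one good arm among many bad ones. In the *most biased coin* problem, each arm is good with probability $\pi$ and keeps its type forever. This problem is well understood [3, 11, 13]. When the two types differ in mean by a small amount $\mu$, the optimal number of samples has order

$$\frac1{\mu^2}\Big(\frac1\pi+\log\frac1\delta\Big).\tag{1}$$

In many applications a good arm does not stay good. A radio channel that is idle now will be occupied later, whether or not anyone listens to it. Zhao and Ye [15] formulated the search problem for such *restless* arms. They found the structure of the optimal rule for infinitely many arms, and proposed a low-complexity rule for finitely many. Their results do not say how long the search must take, or whether any simple rule is near-optimal for a given $K$. This paper answers both questions.

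### 1.1 Problem Description

Each of $K\le\infty$ arms is an independent stationary hidden Markov chain. At every step its state is redrawn from a fixed distribution with probability $\kappa$. The main example has two states, good and bad, with a good arm turning bad with probability $p$ per step.

The learner knows the model. At each step it receives a noisy observation of one arm of its choice. It minimises the expected stopping time, subject to naming a currently good arm with probability at least $1-\delta$.

### 1.2 Key Analytical Challenges

**Returning to old arms.** A rejected arm may have become good, and a promising arm may be set aside and resumed. The learner thus faces a partially observed decision process with a $K$-dimensional belief. The index argument used for static coins [3] requires unsampled arms to stay frozen, so it does not apply.

**Evidence that expires.** Singling out a rare arm takes about $\log(1/\pi)$ units of evidence, which must be collected before the arm turns bad. Successful searches therefore come from atypically long good periods with atypically strong observations. The Kullback–Leibler divergence, which measures typical evidence, does not determine their probability.

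### 1.3 Our Contributions

1. **Reduction to one arm.** Searching $K$ restless arms is equivalent to searching an unlimited supply of arms, one after another, at a fee of $1/(K\kappa)$ time units per arm (Propositions 4.1 and 5.1). For $K=\infty$ this is exact. For finite $K$ it holds up to constant factors in time and error, and an additive $1/\kappa$ that is not needed when $K\pi\le1/2$ and $\delta\le 1/4$. The state space and the observation laws are arbitrary.

2. **The cost of rarity.** For general noise, the optimal time has order exactly $\pi^{-\theta}$ as $\pi\downarrow0$, uniformly in $K$ (Theorem 6.3). The exponent exceeds $1$ for every $p>0$.

3. **A limit on confidence.** When the likelihood ratio is bounded, as it is for coins, there is an error level below which rare arms cannot be found. We determine this level exactly (Theorem 6.3).

4. **A restless counterpart of (1).** For Gaussian noise we bound the optimal time from both sides, simultaneously in $K,\pi,p,\mu$ and $\delta$ (Theorem 6.4).

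### 1.4 Overview of Prior Studies

**Prior works on static search.** Lai, Poor, Xin and Georgiadis [11] showed that a CUSUM rule is optimal among rules that never return to an arm. Chandrasekaran and Karp [3] gave a Bayes-optimal rule for coins with returns allowed. Malloy, Tang and Nowak [13] analysed the limit $\pi\downarrow0$, and Jamieson, Haas and Recht [7] treated unknown parameters.

**Prior works on restless arms.** The closest work is [15], described above. Castro and Tánczos [2] test for the presence of a moving sparse signal, without locating it. The works [8, 9] identify an arm by a permanent property of its transition matrix, with states observed exactly. In our problem the correct answer itself changes over time.

**Related techniques.** Replacing a policy by expected counts that obey flow conservation underlies the relaxations in [6, 14]. It was used for fixed-confidence lower bounds in [1], and for restless arms in [9]. Lemma 3.1 is a bound of this kind. Resting an arm before retrying it appears in the reward-maximisation algorithms of [6]. The equation for $\theta$ is the tail-index equation of Kesten and Goldie [4, 10] for linear random recursions, and Lemma 6.1 uses the associated exponential tilt.

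### 1.5 Paper Organisation

Section 2 defines the model, and Section 3 introduces the one-arm problem. Section 4 contains the lower bounds and Section 5 the policy. Section 6 states the sample complexity results, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Logarithms are natural. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

### 2.1 Restless Bandit Model

Fix a distribution $\nu$ on a state space, a set $\mathcal G$ of good states with $\pi=\nu(\mathcal G)\in(0,1)$, observation laws $(P_x)$, and $\kappa\in(0,1]$. Arm $a$ starts in state $X_0(a)\sim\nu$. At each step it is *refreshed*, that is, redrawn from $\nu$, with probability $\kappa$. Otherwise it keeps its state. The arms are independent and unaffected by the learner.

### 2.2 On–Off Arms

On–off arms have states $\{0,1\}$ and $\mathcal G=\{1\}$. The transitions $1\to0$ and $0\to1$ have probabilities

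$$p=\kappa(1-\pi)\qquad\text{and}\qquad\beta=\kappa\pi.$$

Every irreducible two-state chain with $p+\beta\le1$ has this form. Put $\alpha=1-p$ and $\lambda=\log(1/\alpha)$.

We assume that $P_0\ne P_1$ are mutually absolutely continuous. Write $L=dP_1/dP_0$, let $\mathbb E_0$ denote expectation under i.i.d. $P_0$ observations, and let $\|\cdot\|_r$ be the $L^r(P_0)$ norm. When it exists, $\theta>1$ denotes the solution of

$$\|\alpha L\|_\theta=1.\tag{2}$$

For $P_0=N(0,1)$ and $P_1=N(\mu,1)$ we have $\mathbb E_0L^r=e^{r(r-1)\mu^2/2}$, so

$$\theta=1+2\lambda/\mu^2.$$

By the *Gaussian setting* we mean this case with $0<\mu\le1$, $p\le1/2$, $\pi\le1/5$ and $\delta\le1/8$. In that setting $p\le\lambda\le2p$, $\beta\le p/4$ and $\theta\mu^2\le2.4$.

### 2.3 Search Policy

At each time $t\ge1$, a policy selects an arm $A_t$ using past observations and private randomness, and observes a draw from $P_{X_t(A_t)}$. At a stopping time $\tau\ge0$ it names any arm $\hat a$. Our object of study is

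$$T_K(\delta)=\inf\big\{\mathbb E\tau:\ \mathbb P(X_\tau(\hat a)\notin\mathcal G)\le\delta\big\},$$

with $\inf\emptyset=\infty$.

## 3 Trials and Flow Conservation

### 3.1 A One-Arm Problem

Consider one arm with states $\xi_0\sim\nu,\xi_1,\xi_2,\dots$ and observations $Z_k\sim P_{\xi_k}$ for $k\ge1$.

A *trial* is a randomised stopping time $\sigma\ge0$ of the observations, together with an acceptance event $\mathcal E$ decided at time $\sigma$. We require $\mathbb E\sigma<\infty$ and $\mathbb P(\mathcal E)>0$. The trial is *$\delta$-reliable* if $\mathbb P(\xi_\sigma\notin\mathcal G\mid\mathcal E)\le\delta$. Define

$$G_K(\delta)=\inf_{\delta\text{-reliable trials}}\frac{\mathbb E\sigma+\gamma}{\mathbb P(\mathcal E)},\qquad\gamma=\frac1{K\kappa},\tag{3}$$

with $\gamma=0$ for $K=\infty$. The ratio is the expected cost of repeating the trial on new arms until one is accepted, when each new arm costs $\gamma$.

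### 3.2 Flow Conservation

**Lemma 3.1.** *For every policy with $\mathbb E\tau<\infty$ and error probability at most $\delta$, there are a $\delta$-reliable trial and a number $n\in[1,\infty)$ such that*

$$n\,\mathbb E\sigma=\mathbb E\tau,\qquad n\,\mathbb P(\mathcal E)=1,\qquad n\le K+K\kappa\,\mathbb E\tau.$$

Here $n$ is the expected number of fresh states that the policy uses. The last inequality says that it cannot use more of them than flow into the system.

### 3.3 The Posterior of an On–Off Arm

Let $L_k=L(Z_k)$. Let $q_k$ and $q_k^+$ be the probabilities that $\xi_k=1$ just before and just after $Z_k$ is observed. Then $q_0^+=\pi$ and

$$q_k=(1-\kappa)q_{k-1}^++\beta,\qquad q_k^+=\frac{q_kL_k}{1-q_k+q_kL_k}.$$

The first step maps odds $o$ to $(\alpha o+\beta)/(1-\beta+po)$, which is at least $\alpha o/(1+po)$. The inverse odds $w_k=(1-q_k^+)/q_k^+$ therefore satisfy

$$w_k\le\frac{w_{k-1}+p}{\alpha L_k}.\tag{4}$$

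For every convex $f$ on $[0,\infty)$,

$$\mathbb E[f(q_k^+)\mid Z_1,\dots,Z_{k-1}]\le(1-q_k)\,\mathbb E_0f(q_kL)+q_kf(q_k),\tag{5}$$

where $\mathbb E_0$ averages over $L$ only. Indeed, the left side equals $\mathbb E_0[Df(q_kL/D)]$ with $D=(1-q_k)\cdot1+q_k\cdot L$, and $D\mapsto Df(q_kL/D)$ is convex.

Reliability means $\mathbb E[1-q_\sigma^+\mid\mathcal E]\le\delta$. By Markov's inequality it implies

$$\mathbb P(\mathcal E)\le2\,\mathbb P(q_\sigma^+\ge1-2\delta).\tag{6}$$

## 4 Lower Bound

**Proposition 4.1.** *For all $K$ and $\delta$,*

$$T_K(\delta)\ge\max\Big\{G_\infty(\delta),\ \tfrac12\big(G_K(\delta)-1/\kappa\big)\Big\}.$$

*If $K\pi\le1/2$ and $\delta\le1/4$, then $T_K(\delta)\ge G_K(\delta)/4$.*

To use this proposition, we must show that a reliable trial rarely accepts. For a trial on an on–off arm, let

$$S=\mathbb E\sum_{k=1}^{\sigma}q_k^{\theta+1}.$$

This measures the time spent on an arm that looks good. The next lemma bounds both $S$ and the acceptance probability.

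**Lemma 4.2.** *Let $\pi\le1/2$. Suppose that $\varepsilon\in(0,1/2]$ satisfies*

$$\|x\alpha L+y\|_\theta\le x+y-\varepsilon p\min(x,y)\qquad\text{for all }x,y\ge0.\tag{7}$$

*Put $H=(12\pi/\varepsilon)^\theta$, $h=((1-\kappa)(1-\delta))^\theta$ and $\Delta=\mathbb E_0(L-1)^2$, assumed finite. Every $\delta$-reliable trial satisfies*

$$h\,\mathbb P(\mathcal E)+\tfrac p2S\le H(1+p\,\mathbb E\sigma),\tag{8}$$

$$(h-2H)_+\,\mathbb P(\mathcal E)+\tfrac p2S\le2H(\kappa+\Delta)\,\mathbb E\sigma.\tag{9}$$

In the Gaussian setting, the cost of confidence is governed by

$$\Phi=\frac1{\mu^2}\log\Big(1+\frac p\delta\Big)\log\Big(e+\frac p\delta\Big).$$

**Lemma 4.3.** *There are universal constants $\varepsilon,c_0,C_0>0$ such that the following hold in the Gaussian setting.*

1. *Condition (7) holds.*
2. *Every $\delta$-reliable trial has $\mathbb P(\mathcal E)\le5\mu^2\,\mathbb E\sigma/\log(1/\delta)$.*
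3. *If $\Phi\ge C_0\theta$, every $\delta$-reliable trial has $\mathbb P(\mathcal E)\le2^{\theta+4}\mu^2e^{-c_0\Phi}S$.*

## 5 Achievability: A Policy for Finding a Good Arm

The policy repeats one trial on the arms in cyclic order. Short pauses ensure that each arm has probably been refreshed before it is tried again.

> **Algorithm 1 (Cyclic-Trial).**
> *Input:* a trial $(\sigma,\mathcal E)$ and $\eta\in(0,1/4]$.
>
> Set $R=\lceil\kappa^{-1}\log((1+\kappa\mathbb E\sigma)/\eta)\rceil$. For $i=1,2,\dots$:
>
> 1. Run the trial on the next arm in cyclic order, ignoring all earlier data.
> 2. If the trial accepts, stop and name that arm.
> 3. Otherwise pause for $\lfloor iR/K\rfloor-\lfloor(i-1)R/K\rfloor$ steps, discarding the observations.
>
> For $K=\infty$, use a new arm for every trial and never pause.

**Proposition 5.1.** *Given a $\delta$-reliable trial, Cyclic-Trial has error probability at most $\delta/(1-\eta)^2$, and*

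$$\mathbb E\tau\le\frac{\log(e/\eta)}{(1-\eta)^2}\cdot\frac{\mathbb E\sigma+\gamma}{\mathbb P(\mathcal E)}.$$

*In particular, $T_K(2\delta)\le5G_K(\delta)$. Moreover, $T_\infty(\delta)=G_\infty(\delta)$.*

**Remark 1.** With infinitely many arms, returning to an old arm therefore never helps. With $K\pi\le1/2$ and $\delta\le1/4$, a suitable Cyclic-Trial policy has error at most $2\delta$ and expected time at most $20\,T_K(\delta)$. It stores nothing about the arms that it is not sampling.

## 6 Theoretical Guarantees

We now build near-optimal trials for on–off arms. They have two stages. The first finds an arm that is good with constant posterior probability, and the second raises this probability to $1-\delta$.

### 6.1 Key Lemmas Pertaining to the Two Stages

By (2), $d\widetilde P=(\alpha L)^\theta dP_0$ is a probability measure. Let $m_1$ and $m_2$ be the first two moments of $\log(\alpha L)$ under $\widetilde P$. The convex function $r\mapsto\log\mathbb E_0(\alpha L)^r$ is negative at $1$ and zero at $\theta$, so $m_1>0$.

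**Lemma 6.1.** *Suppose that $m_2<\infty$. Put $M=1+(m_2+p)/m_1$ and $k_0=\lceil8(\log(1/\pi)+M)/m_1\rceil$. There are a stopping time $\sigma_1$ and an event $\mathcal A$ decided at time $\sigma_1$ such that $w_{\sigma_1}\le17M^2$ on $\mathcal A$, and*

$$\mathbb P(\mathcal A)\ge\tfrac12e^{-8M\theta}\pi^\theta,\qquad\mathbb E\sigma_1\le\frac3{1-\mathbb E_0\sqrt L}+\pi k_0(1+\kappa k_0).$$

In the Gaussian setting, $m_1=\theta\mu^2/2\ge\max(p,\mu^2/2)$ and $m_2=\mu^2+m_1^2$. Hence $M\le6$. Since $\pi\log^2(1/\pi)$ is bounded, we also get $\mathbb E\sigma_1\lesssim\mu^{-2}$.

**Lemma 6.2.** *In the Gaussian setting there are a universal constant $C$, an integer $t$ and a number $\varrho>0$ with the following property. From inverse odds at most $17\cdot6^2$, the inverse odds fall to $\delta$ or below within $t$ further observations with probability at least $\varrho$. With $\Lambda=e^{C(\theta+\Phi)}$,*

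$$\frac1\varrho\lesssim1+\frac{p\Lambda}{\mu^2},\qquad\frac t\varrho\lesssim\frac{\log(1/\delta)+\Lambda}{\mu^2}.$$

### 6.2 Key Results on the Sample Complexity

**Theorem 6.3 (General noise).** *Fix $p,\delta\in(0,1)$ and observation laws with $\mathbb E_0L^r<\infty$ for all $r\ge1$. Let $\bar L=\operatorname{ess\,sup}L\in(1,\infty]$ and*

$$\delta^\star=\frac p{(1-p)(\bar L-1)}.$$

*For all sufficiently small $\pi$ and all $1\le K\le\infty$, the following hold.*

1. *If $\delta<\delta^\star$, then $T_K(\delta)=\infty$.*
2. *If $\delta>\delta^\star$, then (2) has a unique solution $\theta>1$, and*
$$c\,\pi^{-\theta}\le T_K(\delta)\le C\,\pi^{-\theta},$$
*where $c,C>0$ do not depend on $\pi$ or $K$.*

For coins with head probabilities $a_0<a_1$, the threshold is $\delta^\star=pa_0/((1-p)(a_1-a_0))$.

**Theorem 6.4 (Gaussian noise).** *For $x>0$, let*

$$\Psi(x)=\pi^{-\theta}\Big(\frac1{\mu^2}+\frac1{Kp}\Big)\Big(1+\frac p{\mu^2}e^{x\Phi}\Big)+\frac{\log(1/\delta)+e^{x\Phi}}{\mu^2}.$$

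*There are universal constants $c,C>0$ such that, in the Gaussian setting,*

$$c^\theta\,\Psi(c)\le T_K(\delta)\le C^\theta\,\Psi(C)$$

*whenever $K\pi\le1/2$ or $Kp\ge\mu^2$. For the remaining $K$, the same holds with $1/p$ subtracted from the lower bound.*

The factors $c^\theta$ and $C^\theta$ are constants when $p\lesssim\mu^2$. Taking $K=\infty$ and $p\downarrow0$ recovers (1).

**Remark 2 (Reading the formula).** Finding a promising arm costs $\pi^{-\theta}(\mu^{-2}+(Kp)^{-1})$. Additional arms therefore speed up this stage linearly until $K\approx\mu^2/p$, and no further.

Certifying the arm requires waiting about $e^{\Theta(\Phi)}/\mu^2$ steps for a burst of strong observations. The arm stays good for only about $1/p$ steps, so the finding stage may have to be repeated. There are three regimes.

| Error level | Order of $\Phi$ | Cost of confidence |
|---|---|---|
| $\delta\ge p/\mu^2$ | at most $1$ | additive $\log(1/\delta)/\mu^2$ |
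| $p/2\le\delta<p/\mu^2$ | $p/(\mu^2\delta)$ | exponential in $1/\delta$ |
| $\delta<p/2$ | $\log^2(p/\delta)/\mu^2$ | quasi-polynomial in $1/\delta$ |

**Remark 3 (The limit $\delta\downarrow0$).** Fix all other parameters. Since $q_k\le1-p$, reaching $q_k^+\ge1-2\delta$ requires $L_k\ge p/(4\delta)$. Conversely, accepting after one observation if $L_1\ge2/(\pi\delta)$ is a $(\delta/2)$-reliable trial. For small $\delta$, inequality (6) and Propositions 4.1 and 5.1 give

$$\frac1{2P_1(L\ge p/(4\delta))}\le T_K(\delta)\le\frac{5(1+\gamma)}{\pi P_1(L\ge2/(\pi\delta))}.$$

For Gaussian noise with any fixed $\mu$, this gives the exact leading term $\log T_K(\delta)\sim\log^2(1/\delta)/(2\mu^2)$.

## 7 Concluding Remarks and Future Directions

The search for a currently good restless arm reduces to a one-arm problem in which new arms carry a fee. Restlessness changes both terms of the static complexity (1). The factor $1/\pi$ becomes $\pi^{-\theta}$, and high confidence becomes very expensive or unattainable.

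**Future directions:** Theorem 6.4 determines the coefficient of $\Phi$ only up to a constant. Its bounds also differ by an additive $1/p$ in the nearly static window $1/(2\pi)<K<\mu^2/p$. Our policies use the model parameters, and the price of learning them is open. So is the case of general transition matrices, including two-state chains with $p+\beta>1$.

## Appendix A: Proofs of Lemma 3.1 and Proposition 4.1

**A construction of the process.** Take the following independent objects:

- the policy's private randomness;
- coins $B_t(a)\sim\mathrm{Ber}(\kappa)$;
- copies $(\xi^i,Z^i)$, $i\ge1$, of the one-arm process of Section 3.1.

Arm $a$ begins a *life* at time $0$, and begins a new life at each time $t$ with $B_t(a)=1$ and $A_t\ne a$. A life is *used* when its arm is sampled or named during it. Assign copy $i$ to the $i$-th life used. After $k$ samples its state is $\xi^i_k$, and its $k$-th sample is $Z^i_k$.

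This gives the correct joint law of the actions, the observations and the state of the named arm. An unsampled arm keeps its state unless it is refreshed. A sampled arm makes one transition, which its copy supplies. The initial state of a life is an independent draw from $\nu$ and has no effect before the life is used.

**Counting lives.** Let $N$ be the number of lives used and $n=\mathbb EN$. Since $1\le N\le\tau+1$, we have $1\le n<\infty$. Also

$$N\le K+\sum_{t\le\tau}\sum_aB_t(a).$$

The event $\{\tau\ge t\}$ is independent of the coins at time $t$. Hence $n\le K+K\kappa\,\mathbb E\tau$.

**The trial.** Let $\sigma_i$ be the number of samples taken from copy $i$, and let $\mathcal E_i$ be the event that its life is named. Fix all the objects except copy $i$. This determines whether $N\ge i$. The events $\{\sigma_i=k\}$ and $\{\sigma_i=k\}\cap\mathcal E_i$ are then determined by $Z^i_1,\dots,Z^i_k$, because we can simulate the policy until it either stops or requests $Z^i_{k+1}$.

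The following is therefore a trial. Choose $i$ with probability $\mathbb P(N\ge i)/n$. Draw the other objects conditionally on $N\ge i$. Simulate the policy with the trial's arm as copy $i$, and accept on $\mathcal E_i$. This trial has

$$n\,\mathbb E\sigma=\sum_i\mathbb E\sigma_i=\mathbb E\tau,\qquad n\,\mathbb P(\mathcal E)=\sum_i\mathbb P(\mathcal E_i)=1.$$

Likewise, $n\,\mathbb P(\mathcal E,\xi_\sigma\notin\mathcal G)$ equals the policy's error probability. This proves Lemma 3.1.

**Proof of Proposition 4.1.** The trial above shows that $G_\infty(\delta)\le\mathbb E\tau$, and that

$$G_K(\delta)\le\mathbb E\tau+\gamma n\le2\,\mathbb E\tau+1/\kappa.$$

A correct answer requires some arm to start good, or to be refreshed to a good state by time $\tau$. So $1-\delta\le K\pi(1+\kappa\mathbb E\tau)$. If $K\pi\le1/2$ and $\delta\le1/4$, this gives $1/\kappa\le2\mathbb E\tau$, and hence $G_K(\delta)\le4\mathbb E\tau$. ∎

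## Appendix B: Proof of Lemma 4.2

Let $b=\beta/(\varepsilon p)$ and $F(q)=(q+b)^\theta$. Then $\pi\le b\le2\pi/\varepsilon$ and $\beta\le pb/2$, and $(6b)^\theta\le H$.

Condition on the observations before step $k$, and write $q=q_k$. Since $q_{k+1}\le\alpha q_k^++\beta$, inequalities (5) and (7) give

$$\mathbb EF(q_{k+1})\le(1-q)\big(q+b+\beta-\varepsilon p\min(q,b)\big)^\theta+q(\alpha q+b+\beta)^\theta.$$

If $q\ge b$, the first power equals $F(q)$. The second is at most $(q+b-pq/2)^\theta\le F(q)-pq^\theta/2$.

If $q<b$, both powers are at most $F(q)+\theta\beta(3b)^{\theta-1}\le F(q)+pH/2$. In this case also $q^{\theta+1}\le H$.

In either case,

$$\mathbb EF(q_{k+1})-F(q)\le pH-\tfrac p2q^{\theta+1}.\tag{10}$$

We have $F(q_1)=F(\pi)\le H$. Jensen's inequality and reliability give $\mathbb E[F(q_{\sigma+1})\mid\mathcal E]\ge h$. Summing (10) over $k\le\sigma$ proves (8).

For (9), we remove the initial value of $F$. Put $f(x)=\pi/(\pi+x)$ and

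$$F_0(x)=F(\pi)+\pi F'(\pi)\,(2-4f(x)).$$

Since $2-4f(x)\le x/\pi-1$ and $F$ is convex, $F_0\le F$, with equality at $\pi$. Since $\pi F'(\pi)\le H/2$, we also have $F_0\le2H$.

With $z=q/\pi$,

$$\mathbb E_0f(qL)-f(q)=\mathbb E_0\frac{z^2(L-1)^2}{(1+z)^2(1+zL)}\le\Delta.$$

Convexity gives $f(q_{k+1})\le f(q_k^+)+\kappa/2$. By (5), the expected increment of $F_0$ is therefore at least $-H(2\Delta+\kappa)$.

Combining this with (10) and $p\le\kappa$, the expected increment of $F-F_0$ is at most $2H(\kappa+\Delta)-\frac p2q^{\theta+1}$. The process $(F-F_0)(q_k)$ is nonnegative and starts at zero. Its mean at $k=\sigma+1$, given $\mathcal E$, is at least $(h-2H)_+$. Summing over $k\le\sigma$ proves (9). ∎

## Appendix C: Proof of Lemma 4.3

### C.1 Proof of Part 1

Let $s=e^{-6}/16$. Write

$$s\alpha L+1-s=(1-sp)e^f,\qquad e^f=1-s'+s'L,$$

where $s'=s\alpha/(1-sp)\le s$. As a function of the standard Gaussian observation, $f$ satisfies $|f'|\le2s\mu L$.

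The Gaussian logarithmic Sobolev inequality [5] states that $\operatorname{Ent}(g^2)\le2\mathbb E_0(g')^2$, where $\operatorname{Ent}(V)=\mathbb E_0[V\log V]-\mathbb E_0V\log\mathbb E_0V$. Applying it to $g=e^{rf/2}$ gives

$$\frac d{dr}\log\|e^f\|_r=\frac{\operatorname{Ent}(e^{rf})}{r^2\,\mathbb E_0e^{rf}}\le2s^2\mu^2\,\frac{\mathbb E_0[L^2e^{rf}]}{\mathbb E_0e^{rf}}.$$

The ratio $e^{rf}/L^r$ decreases in $L$. By Chebyshev's association inequality, the last fraction is at most

$$\frac{\mathbb E_0L^{r+2}}{\mathbb E_0L^r}=e^{(2r+1)\mu^2}\le e^6\qquad(1\le r\le\theta).$$

Since $\|e^f\|_1=1$, integration gives $\log\|e^f\|_\theta\le4e^6s^2\lambda\le sp/2$. Hence

$$\|s\alpha L+1-s\|_\theta\le e^{-sp/2}\le1-sp/4.$$

Now split $(x,y)$ into $\min(x,y)\cdot(s,1-s)$ and a nonnegative remainder. The triangle inequality and (2) give (7) with $\varepsilon=s/4$.

### C.2 Proof of Part 2

Let $V(q)=\mathrm{KL}(\mathrm{Ber}(\pi)\,\|\,\mathrm{Ber}(q))$. The step from $q_{k-1}^+$ to $q_k$ moves towards $\pi$, so it does not increase $V$. If $Q$ is the predictive law of $Z_k$, the observation increases $V$ in expectation by

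$$\pi\,\mathrm{KL}(Q\|P_1)+(1-\pi)\,\mathrm{KL}(Q\|P_0)\le\mu^2/2.$$

Thus $\mathbb EV(q_\sigma^+)\le\mu^2\mathbb E\sigma/2$. For $q\ge1-2\delta$,

$$V(q)\ge\tfrac45\log\tfrac1{2\delta}-\log2\ge\tfrac15\log\tfrac1\delta.$$

Markov's inequality and (6) finish the proof.

### C.3 Proof of Part 3

**Parameters.** Put $u=p/(4\delta)$ and $a=(1+u)^{1/8}$. Define $r$ by $a=e^{(r+1)\mu^2/2}$.

If $r<\theta+1$, then $\log(1+u)\le12\theta\mu^2\le29$, which implies $\Phi\lesssim\theta$. So for large enough $C_0$ we have $r\ge\theta+1>2$. The level $y_*=a^2-1$ then satisfies $2p\le(r+1)\mu^2\le y_*\le u$.

**Scaled odds.** Let $y_k$ and $y_k^+$ be $p$ times the odds of $q_k$ and $q_k^+$. Then

$$y_0^+=\beta,\qquad y_k=\frac{\alpha y_{k-1}^++p\beta}{1-\beta+y_{k-1}^+},\qquad y_k^+=y_kL_k.$$

The value $y_k$ is increasing in $y_{k-1}^+$, and lies between $y_{k-1}^+$ and $\beta$. If $y_{k-1}^+\ge2p$, then

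$$2\beta\le\frac p2\le y_k\le\frac{y_{k-1}^+}{1+y_{k-1}^+}.\tag{11}$$

The last inequality holds because the numerator is at most $(1-\beta)y_{k-1}^+$ and the denominator is at least $(1-\beta)(1+y_{k-1}^+)$.

**A potential.** Let $\ell(y)$ equal $y^r$ on $[0,\beta]$ and continue along its tangent beyond $\beta$. Put $\varphi(y)=y^r-\ell(y)$. Then $\varphi$ is nondecreasing and vanishes on $[0,\beta]$, so $\varphi(y_k)\le\varphi(y_{k-1}^+)$. Also $\varphi'(y)\ge ry^{r-1}/2$ for $y\ge2\beta$, which gives $\varphi(u)\ge u^r/4$.

Given the past, $\mathbb EL_k\ge1$ and $\mathbb EL_k^r\le\mathbb E_0L^{r+1}=a^r$. Jensen's inequality for the increasing convex function $\ell$ gives

$$\mathbb E[\varphi(y_k^+)\mid\text{past}]\le\varphi(y_k)+y_k^r(a^r-1).$$

If $y_{k-1}^+\ge y_*$, then (11) gives $y_{k-1}^+\ge a^2y_k$. Hence

$$\varphi(y_{k-1}^+)-\varphi(y_k)\ge\tfrac12y_k^r(a^{2r}-1)\ge y_k^r(a^r-1),$$

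and the expected increment of $\varphi(y^+)$ is nonpositive.

Otherwise $y_k\le y_*$, and so $y_k/y_*\le\min\{1,q_k/(2(1-q_k))\}\le2q_k$. The expected increment is then at most

$$y_k^r\,a^r\,r\log a\le(2q_k)^{\theta+1}(ay_*)^r\,2^r\mu^2,$$

where we used $r\log a=r(r+1)\mu^2/2\le2^r\mu^2$.

**Conclusion.** We have $u=a^8-1=y_*(1+a^2+a^4+a^6)\ge4a^3y_*$. Summing the increments over $k\le\sigma$ and applying (6) gives

$$\mathbb P(\mathcal E)\le2\,\mathbb P(y_\sigma^+\ge u)\le8u^{-r}\,\mathbb E\varphi(y_\sigma^+)\le2^{\theta+4}\mu^2(2a^2)^{-r}S.$$

Finally, $r\gtrsim\mu^{-2}\log(1+p/\delta)$ and $\log(2a^2)\gtrsim\log(e+p/\delta)$. ∎

## Appendix D: Proof of Proposition 5.1

For $K=\infty$ the trials are i.i.d. The error is at most $\delta$, and Wald's identity gives $\mathbb E\tau=\mathbb E\sigma/\mathbb P(\mathcal E)$. With Proposition 4.1, this proves $T_\infty=G_\infty$.

Now let $K<\infty$. Let $\rho_i$ be the law of the starting state of trial $i$, restricted to the event that this trial takes place. Let $n_i$ be its total mass, and let $\rho_i'$ be the corresponding law of the final state.

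**Starting states are nearly stationary.** For $i\le K$ we have $\rho_i=n_i\nu$.

For $i>K$, the arm has rested for at least $R$ steps since trial $i-K$. The length of the rest, and whether trial $i$ takes place, do not depend on the arm's evolution during the rest. With $\eta'=\eta/(1+\kappa\mathbb E\sigma)\ge(1-\kappa)^R$, we obtain

$$(1-\eta)n_i\nu\le\rho_i\le n_i\nu+\eta'\rho'_{i-K}.$$

The final state of a trial is either its starting state or a state drawn in a refresh at some step $k\le\sigma$. The event $\{\sigma\ge k\}$ is independent of the refresh at step $k$. So $\rho_i\le D\nu$ implies $\rho_i'\le D(1+\kappa\mathbb E\sigma)\nu$.

By induction, $\rho_i\le D_i\nu$, where $D_i=n_i+\eta D_{i-K}$ and $D_i=0$ for $i\le0$. With $n=\sum_in_i$, this gives $\sum_iD_i\le n/(1-\eta)$.

**Error and time.** Given its starting state, a trial is independent of the past. At most one trial accepts, so $(1-\eta)\,n\,\mathbb P(\mathcal E)\le1$. In particular, the policy stops almost surely. Its error probability is at most

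$$\delta\,\mathbb P(\mathcal E)\sum_iD_i\le\frac\delta{(1-\eta)^2}.$$

Since $R/K\le\mathbb E\sigma+\gamma\log(e/\eta)$,

$$\mathbb E\tau\le\mathbb E\sigma\sum_iD_i+\frac{nR}K\le\frac{2\,\mathbb E\sigma+\gamma\log(e/\eta)}{(1-\eta)^2\,\mathbb P(\mathcal E)}.$$

This proves the time bound, because $\log(e/\eta)\ge2$. Taking $\eta=1/4$ gives $T_K(2\delta)\le5G_K(\delta)$. ∎

## Appendix E: Proof of Lemma 6.1

Let $\Pi_k=\prod_{j\le k}\alpha L_j$, with $\Pi_0=1$, and let $J=\min\{k:\pi\Pi_k>1\}$. Let $\sigma_1$ be the smallest of $J$, $k_0$, and the first $k$ with $\Pi_k\le1/8$.

**Under the tilt.** Let $\widetilde{\mathbb E}$ denote expectation under i.i.d. $\widetilde P$ observations. Lorden's inequality [12] states that a random walk whose increments have mean $m_1>0$ and second moment $m_2$ overshoots any nonnegative level by at most $m_2/m_1$ in expectation. With Wald's identity, it gives

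$$\widetilde{\mathbb E}\log(\pi\Pi_J)\le m_2/m_1,\qquad\widetilde{\mathbb E}J\le k_0/8.$$

The map $z\mapsto\log(1+xe^z)$ is convex. So for $j<J$, the expected increment of $\log(1+\pi\Pi_j)$ is at least $m_1\pi\Pi_j/2$. Summing,

$$\widetilde{\mathbb E}\sum_{j<J}p\,\pi\Pi_j\le\frac{2p}{m_1}\Big(\log2+\frac{m_2}{m_1}\Big)\le2M^2.$$

Also, $\Pi_k^{-\theta}$ is a martingale under the tilt. Hence $\Pi_k$ ever falls to $1/8$ with probability at most $1/8$.

By Markov's inequality and a union bound, the event

$$\mathcal A=\Big\{\sigma_1=J,\quad\pi\Pi_J\le e^{8M},\quad\sum_{j<J}p\,\pi\Pi_j\le16M^2\Big\}$$

has tilted probability at least $1/2$. On $\mathcal A$, iterating (4) gives

$$w_J\le\frac{w_0+p\sum_{j<J}\Pi_j}{\Pi_J}\le1+16M^2.$$

**Under the true law.** Keep only the paths on which the arm is good at steps $1,\dots,J$. This gives

$$\mathbb P(\mathcal A)\ge\mathbb E_0[\pi\Pi_J;\mathcal A]=\pi^\theta\,\widetilde{\mathbb E}\big[(\pi\Pi_J)^{1-\theta};\mathcal A\big]\ge\tfrac12e^{-8M\theta}\pi^\theta.$$

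The arm is good at some step up to $k_0$ with probability at most $\pi(1+\kappa k_0)$. Otherwise the observations are i.i.d. $P_0$. Under that law, Markov's inequality for $\sqrt{\Pi_k}$ bounds the probability of $\{\sigma_1>k\}$ by $\sqrt8\,(\mathbb E_0\sqrt L)^k$. Summing over $k$ gives the bound on $\mathbb E\sigma_1$. ∎

## Appendix F: Proof of Lemma 6.2

Restart the clock, so that $w_0\lesssim1$. Let $d=\lceil1/(\mu^2+p)\rceil$, so that $pd\le3/2$. Let $U_{k,i}$ be the sum of $\log L$ over the $i$ observations ending at step $k$. By (4),

$$w_k\le\alpha^{-j}e^{-U_{k,j}}w_{k-j}+p\sum_{i=1}^j\alpha^{-i}e^{-U_{k,i}}\qquad(1\le j\le k).\tag{12}$$

Until the last step of the proof, the observations are i.i.d. $P_1$. For fixed $k$, the sequence $\exp(-(U_{k,i}-i\mu^2/4)/2)$ is then a mean-one martingale in $i$. The maximal inequality gives

$$\mathbb P\big(U_{k,i}\ge i\mu^2/4-2\text{ for all }i\le k\big)\ge1-1/e>1/2.\tag{13}$$

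**Step 1: Reaching a typical level.** If $p\ge\mu^2/16$, set $t_0=0$. In this case $w_0\lesssim pd$.

If $p<\mu^2/16$, set $t_0=\lceil8\mu^{-2}\log(1/(\delta+pd))\rceil$. Here $\lambda\le\mu^2/8$. So (12) with $j=k$ and (13) show that $w_k\lesssim e^{-k\mu^2/8}+p/\mu^2$ with probability at least $1/2$.

Thus, for a universal constant $C_1$,

$$\mathbb P\big(w_k\le C_1(\delta+pd)\big)\ge1/2.\tag{14}$$

This holds at $k=0$ in the first case and at every $k\ge t_0$ in the second. In both cases, $pt_0\lesssim1$ and $t_0\lesssim\mu^{-2}\log(1/\delta)$.

**Step 2: One burst.** Put

$$B=e^5(C_1+1),\qquad z=B\Big(\frac p\delta+\frac1d\Big),\qquad g_i=2\log(1+zi).$$

Call a block of $d$ observations ending at step $k$ a *burst* if $U_{k,i}\ge g_i-2$ for $1\le i\le d$. Suppose that a burst starts from $w_{k-d}\le C_1(\delta+pd)$. Since $\alpha^{-d}\le e^3$, inequality (12) gives

$$w_k\le e^5\Big(\frac{C_1(\delta+pd)}{zd}+\frac pz\Big)\le\delta.$$

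To bound the probability of a burst, shift the mean of the $i$-th last $\log L$ by $g_i-g_{i-1}$. By (13), a burst has probability at least $1/2$ under the shifted law. The divergence of the shifted law from the original is

$$D=\frac1{2\mu^2}\sum_{i\le d}(g_i-g_{i-1})^2\le\frac2{\mu^2}\Big(\log^2(1+z)+\sum_{j\ge1}\frac{z^2}{(1+zj)^2}\Big).$$

The last sum is at most $\min(z,2)$. Hence $D\lesssim\omega(z)/\mu^2$, where $\omega(x)=\log(1+x)\log(e+x)$.

The function $\omega$ is increasing. It satisfies $\omega(bx)\le b^2\omega(x)$ for $b\ge1$, and $\omega(1/d)\le2/d$. It follows that $D\lesssim\Phi+\theta$.

By data processing, a burst has probability at least $e^{-2D}/4$ under the original law. This is at least $1/\Lambda$ for a suitable universal $C$.

**Step 3: Repeating.** After step $t_0$, take $n=\lceil\min\{\Lambda,\mu^2/(16p)\}\rceil$ consecutive blocks, and let $t=t_0+nd$. Note that $n=1$ when $p\ge\mu^2/16$, so (14) applies at the start of every block.

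Let $Q$ be the probability that some block ends with $w\le\delta$. For each block, with probability at least $1/2-Q$, the event in (14) holds at its start and no earlier block has succeeded. A burst is independent of the past. Hence $Q\ge(n/\Lambda)(1/2-Q)$. Since $n\le2\Lambda$, this gives $Q\ge n/(6\Lambda)$.

**Step 4: The true law.** We have $pt\lesssim1$. The arm is therefore good throughout these $t$ steps with probability $\alpha^t/(1+w_0)\gtrsim1$, and on that event the observations are i.i.d. $P_1$. So we may take $\varrho$ to be a universal multiple of $n/\Lambda$.

The definition of $n$ gives $1/\varrho\lesssim1+p\Lambda/\mu^2$. Finally,

$$\frac t\varrho\lesssim t_0\Big(1+\frac{p\Lambda}{\mu^2}\Big)+d\Lambda\lesssim\frac{\log(1/\delta)+\Lambda}{\mu^2}.\qquad∎$$

## Appendix G: Proof of Theorem 6.3

**Part 1.** Here $\bar L<\infty$. The map

$$o\mapsto\frac{\bar L(\alpha o+\beta)}{1-\beta+po}$$

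is nondecreasing and concave, and has a unique positive fixed point $\bar o$. It multiplies the prior odds $\beta/p$ by $\bar L>1$, so $\beta/p\le\bar o$. By induction, the posterior odds never exceed $\bar o$.

As $\pi\downarrow0$, we have $\bar o\to(\alpha\bar L-1)_+/p$, and hence $1/(1+\bar o)\to\min(\delta^\star,1)>\delta$. For small $\pi$ there is thus no $\delta$-reliable trial. Proposition 4.1 gives $T_K(\delta)=\infty$.

**Part 2, lower bound.** Since $\delta^\star<1$, we have $\alpha\bar L>1$. The norm $\|L\|_r$ increases continuously and strictly from $1$ to $\bar L$ on $r\ge1$. So (2) has a unique solution $\theta>1$.

As $L$ is not constant, Minkowski's inequality is strict: $\|\alpha L+1\|_\theta<2$. Splitting off $\min(x,y)\cdot(1,1)$ from $(x,y)$ gives (7), with $\varepsilon$ independent of $\pi$.

For small $\pi$, the factor $h-2H$ is bounded away from zero. Then (9) gives $\mathbb P(\mathcal E)=O(\pi^\theta)\,\mathbb E\sigma$ for every $\delta$-reliable trial. The claim follows from $T_K\ge G_\infty$.

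**Part 2, upper bound.** Choose $\delta'\in(\delta^\star,\delta)$ and $L_*\in(1,\bar L)$ with $p/(\alpha(L_*-1))<\delta'$. Then $\alpha L_*>1$.

Run the stage of Lemma 6.1. On $\mathcal A$, take $t$ further observations, and accept if all of them have $L\ge L_*$.

The iteration $w\mapsto(w+p)/(\alpha L_*)$ converges to $w_*=p/(\alpha L_*-1)$, and $w_*/(1+w_*)<\delta'$. By (4), the trial is $\delta'$-reliable for some $t$ independent of $\pi$.

Each further observation has $L\ge L_*$ with conditional probability at least $P_0(L\ge L_*)>0$. So $\mathbb P(\mathcal E)=\Omega(\pi^\theta)$, while $\mathbb E\sigma=O(1)$ and $\gamma\le1/p$. Apply Proposition 5.1 with $\eta$ small enough that $\delta'/(1-\eta)^2\le\delta$. ∎

## Appendix H: Proof of Theorem 6.4

Write $W=\mu^{-2}+(Kp)^{-1}$. The universal constant $C$ may change from line to line.

**Upper bound.** Run the stage of Lemma 6.1. On $\mathcal A$, take up to $t$ further observations as in Lemma 6.2, and accept as soon as $w_k\le\delta$. This trial is $\delta$-reliable. It has $\mathbb P(\mathcal E)\ge\varrho\,\mathbb P(\mathcal A)$ and $\mathbb E\sigma\le\mathbb E\sigma_1+t\,\mathbb P(\mathcal A)$. Therefore

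$$G_K(\delta)\le\frac{\mathbb E\sigma_1+\gamma}{\varrho\,\mathbb P(\mathcal A)}+\frac t\varrho\le C^\theta\,\Psi(C).$$

Halving $\delta$ multiplies $\Phi$ by at most $4$. The bound on $T_K(\delta)$ follows from $T_K(\delta)\le5G_K(\delta/2)$.

**Lower bound.** Fix a $\delta$-reliable trial, and put $V=(\mathbb E\sigma+\gamma)/\mathbb P(\mathcal E)$. Lemma 4.3(2) gives

$$V\gtrsim\log(1/\delta)/\mu^2.\tag{15}$$

In the Gaussian setting, $h\ge4^{-\theta}$ and $\kappa+\Delta\lesssim\theta\mu^2$. Lemmas 4.2 and 4.3(1) then give

$$\mathbb P(\mathcal E)+pS\le(C\pi)^\theta\min\{1+p\,\mathbb E\sigma,\ \mu^2\,\mathbb E\sigma\}.$$

To bound $\mathbb P(\mathcal E)$ by the second entry of the minimum, we use (9) if $H\le h/4$. Otherwise $4^{\theta+1}H\ge1$, and Lemma 4.3(2) suffices.

Multiplying the minimum by $W$ gives at most

$$\mathbb E\sigma+\frac{1+p\,\mathbb E\sigma}{Kp}\le2(\mathbb E\sigma+\gamma).$$

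Hence

$$V\ge(C\pi)^{-\theta}\,W\Big(1+\frac{pS}{\mathbb P(\mathcal E)}\Big).\tag{16}$$

If $\Phi\ge C_0\theta$, Lemma 4.3(3) gives $S/\mathbb P(\mathcal E)\ge C^{-\theta}e^{c_0\Phi}/\mu^2$. Also $V\ge S/\mathbb P(\mathcal E)$, because $S\le\mathbb E\sigma$. Together with (15) and (16), these bounds give $V\ge C^{-\theta}\Psi(c_0)$.

If $\Phi<C_0\theta$, then both $e^{c_0\Phi}$ and $p/\mu^2$ are at most $C^\theta$. The same conclusion follows from (15) and (16) alone.

Thus $G_K(\delta)\ge C^{-\theta}\Psi(c_0)$ for every $K\le\infty$. Proposition 4.1 now gives the three cases of the theorem:

- If $K\pi\le1/2$, use $T_K\ge G_K/4$.
- If $Kp\ge\mu^2$, use $T_K\ge G_\infty$ and $W\le2\mu^{-2}$.
- Otherwise, use $T_K\ge(G_K-1/\kappa)/2$ and $\kappa\ge p$. ∎
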